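# Factoring the Determinant of Least Squares Problems on Partially Ordered Sets

Claude

*Autonomous unpublished manuscript*

***Abstract*— We ask how the determinant of the optimality conditions of a poset-structured least squares problem factors. We view it as a polynomial in the two Gram matrices of the data, taken to be generic subject to symmetry and to the zeros forced by the poset. For every finite poset and all block sizes, we find its irreducible factorization. The factors involving a single Gram matrix are principal minors with explicit exponents. The factors involving both occur to the first power, and correspond bijectively to the nontrivial components of the graph that joins the two middle nodes of each diamond. We also determine which unknowns have each such factor in their denominator. These results follow from a factorization of every principal minor of the Kronecker product of two generic sparse symmetric matrices.**

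## I. Introduction

When the flow of information between subsystems is described by a partially ordered set (poset) $\mathcal P$, optimal controller design leads to problems of the form

$$\min_{X\in\mathcal I(\mathcal P)}\|A-CXB\|_F^2, \tag{1}$$

where $\mathcal I(\mathcal P)$ is the incidence algebra. The matrix $\boldsymbol E$ of the optimality conditions depends only on $G=C^TC$, which describes the cost, and $H=BB^T$, which describes the measurements. A recurring theme in decentralized control is the extent to which these two ingredients can be handled separately [1], [2].

Amice and Parrilo [3] studied Gaussian elimination on $\boldsymbol E$. They found cancellations that the sparsity pattern alone does not predict. They also showed that, in a suitable order, these persist throughout elimination when $\mathcal P$ is a multitree, the diamond-free class considered in [4].

The pivots depend on the elimination order, but their product does not. This suggests an order-independent question: *what are the irreducible factors of $\det\boldsymbol E$?* These are the denominators of the solution. An irreducible factor that involves both $G$ and $H$ is a coupling between cost and measurements that no cancellation removes.

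For a matrix whose nonzero entries are independent variables, a theorem going back to Frobenius matches the irreducible factors of the determinant with the fully indecomposable blocks [5], [6]. It does not apply here, since the entries of $\boldsymbol E$ are highly dependent. Kronecker products restricted to staircase-shaped index sets inherit triangular factorizations [7], [8], so their determinants split into a part in $G$ and a part in $H$. The simplest case of this effect is O'Hagan's Markov property for separable covariances [9], [10]. For general minors of Kronecker products, even vanishing is a difficult question, tied to bipartite rigidity [11]. We know of no earlier description of the factors that involve both matrices.

Our contributions, all for generic symmetric $G$ and $H$, are:

- The irreducible factorization of $\det\boldsymbol E$ for every finite poset and all block sizes, with the exponents and degrees of the factors (Theorem 1).
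- An exact description of the unknowns, and of the principal minors of $\boldsymbol E$, in which each coupled factor appears (Theorem 1).
- The irreducible factorization of an arbitrary principal minor of $G\otimes H$, for arbitrary sparsity graphs of $G$ and $H$ (Theorem 2). This covers the pivots of every symmetric elimination order.

Section II collects definitions and elementary facts, and Section III states the problem. The results and their proofs are in Section IV.

### A. Notation

We write $G[U,U']$ for the submatrix with rows $U$ and columns $U'$, and $G_U=G[U,U]$. The indicator vector of $U$ is $\mathbf 1_U$, and $x_+=\max(x,0)$. Braces around singletons are often dropped. An empty determinant equals 1. Irreducibility is over $\mathbb C$, and factors are scaled to equal 1 at $G=I$, $H=I$.

## II. Mathematical Preliminaries

### A. Posets

Let $(\mathcal P,\sqsubseteq)$ be a finite poset. As in [3], the descendants of $i$ are ${\downarrow}i=\{k:i\sqsubseteq k\}$, its ancestors are ${\uparrow}i=\{k:k\sqsubseteq i\}$, and $[j,i]={\downarrow}j\cap{\uparrow}i$. A block matrix $X$ lies in $\mathcal I(\mathcal P)$ if $X_{ij}=0$ unless $j\sqsubseteq i$.

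**Definition 1.** Two nodes are *opposite* if they are incomparable and have both a common ancestor and a common descendant. The set of nodes opposite to $i$ is $\Diamond i$. A *diamond class* is a connected component, with at least two nodes, of the graph of opposite pairs.

Thus $\mathcal P$ is a multitree exactly when it has no diamond class.

### B. Patterns and Rectangles

Fix two finite graphs, whose vertices we call *rows* and *columns*. Let $G$ be the symmetric matrix indexed by rows that has an independent variable for each diagonal entry and each edge, and zeros elsewhere. Define $H$ in the same way from the column graph.

A set $U$ of vertices is *connected* if it is nonempty and induces a connected subgraph. Its boundary $\partial U$ consists of the vertices outside $U$ with a neighbor in $U$.

A *pattern* is a set $T$ of cells $(r,c)$, with $r$ a row and $c$ a column. We put $T(r)=\{c:(r,c)\in T\}$ and

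$$K_T=\big(G_{rr'}H_{cc'}\big)_{(r,c),(r',c')\in T},\qquad D_T=\det K_T .$$

**Definition 2.** A *rectangle* is a set $U\times V\subseteq T$ with $U$ and $V$ connected. A *corner* of a maximal rectangle $U\times V$ is a cell of $T\cap(\partial U\times\partial V)$. One maximal rectangle *crosses* another if it contains a corner of the other.

**Lemma 1.** *Two maximal rectangles $U\times V$ and $U'\times V'$ fail to cross if and only if one of the following holds:*

1. *they are* apart*: $U\cup U'$ or $V\cup V'$ is disconnected;*
2. *they are* nested*: $U\subseteq U'$ and $V'\subseteq V$, or the reverse.*

*In particular, crossing is symmetric.*

*Proof:* Either condition excludes crossing. Conversely, suppose both unions are connected. If $U\subseteq U'$, then $U\times(V\cup V')$ is a rectangle, so $V'\subseteq V$ by maximality. The other three inclusions likewise force nesting. If the rectangles are not nested, then $U'\not\subseteq U$ and $V'\not\subseteq V$. By connectedness, $U'$ meets $\partial U$ and $V'$ meets $\partial V$. $\square$

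### C. Polynomials

An irreducible polynomial is *mixed* if it involves both $G$ and $H$, and *one-sided* otherwise. A polynomial of the form $u(G)v(H)$ is *separable*. We use four facts, along with their versions with rows and columns exchanged.

**(F1)** Give $H_{cc'}$ the multidegree $\mathbf 1_c+\mathbf 1_{c'}$. Then $D_T$ is homogeneous, and hence so is each of its factors.

**(F2)** If $V$ is connected, $\det H_V$ is irreducible. Indeed, a factorization splits the diagonal monomial, and so partitions $V$. By (F1), neither factor can involve an edge between the two parts. But every edge inside $V$ occurs in $\det H_V$.

**(F3)** We have $D_T(I,H)=\prod_r\det H_{T(r)}$. So for any factor $f$ of $D_T$, the polynomial $f(I,H)$ is a product of minors $\det H_V$, with each $V$ a component of some $T(r)$. In particular, one-sided factors are principal minors.

**(F4)** $D_T$ is the product of the $D_{T\cap(U\times V)}$ over the components $U$ and $V$ of the two graphs. Such a term is separable if $U$ or $V$ is a single vertex.

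## III. Problem Formulation

Let $A,B,C\in\mathcal I(\mathcal P)$ blockwise, and let $X_{ij}$ have size $p_i\times q_j$, with all $p_i,q_j\ge1$. For a set $\mathcal S$ of nodes write $p(\mathcal S)=\sum_{i\in\mathcal S}p_i$, and similarly $q(\mathcal S)$. The optimality conditions of (1) are

$$(GXH)_{ij}=(C^TAB^T)_{ij}\qquad (j\sqsubseteq i),$$

which we write as $\boldsymbol E(X)=b$.

Assign $p_i$ rows and $q_i$ columns to node $i$. Join two rows if their nodes have a common descendant, and two columns if their nodes have a common ancestor. These are the sparsity graphs of $C^TC$ and $BB^T$. Then $\boldsymbol E=K_T$, where $T$ is the set of free entries of $X$. A set of nodes used as an index stands for all of its rows or columns.

**Problem 1.** *Factor $\det\boldsymbol E$ into irreducible polynomials in the entries of $G$ and $H$.*

**Remark 1.** Suppose each block row of $C$ has at least $p(\mathcal P)+2$ rows and each block column of $B$ has at least $q(\mathcal P)+2$ columns. Then the answer is also the irreducible factorization in the entries of $B$ and $C$.

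To see this, let a special orthogonal group act on each block row of $C$ and each block column of $B$. These groups are connected and have no nontrivial characters, so all factors of an invariant are invariant. By the fundamental theorems of invariant theory [12], the invariants of fewer than $m$ vectors under $SO(m)$ form a polynomial ring in their inner products. The free entries of $G$ and $H$ are linearly independent linear forms in these inner products, so irreducibility is preserved. For smaller sizes, such as square $B$ and $C$, the factors may split further.

## IV. Main Results

Section IV-A states the two theorems and derives the first from the second. Section IV-B finds the one-sided factors. In Section IV-C we attach a mixed factor to each $2\times2$ checkerboard obtained by contracting the pattern. Section IV-D shows that crossing rectangles give the same factor, and Section IV-E shows that every mixed factor arises in this way. Section IV-F completes the proof.

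### A. The Factorization

**Theorem 1.** *For every finite poset and all positive block sizes, there are distinct mixed irreducible polynomials $f_{\mathcal K}(G,H)$, one for each diamond class $\mathcal K$, such that*

$$\det\boldsymbol E=\prod_{i\in\mathcal P}(\det G_{\downarrow i})^{(q_i-q(\Diamond i))_+}\,(\det H_{\uparrow i})^{(p_i-p(\Diamond i))_+}\ \prod_{\mathcal K}f_{\mathcal K}. \tag{2}$$

*Moreover:*

1. *The degrees of $f_{\mathcal K}$ in $G$ and in $H$ are, respectively,*
$$\sum_{i\in\mathcal K}\min(q_i,q(\Diamond i))\,p({\downarrow}i),\qquad \sum_{i\in\mathcal K}\min(p_i,p(\Diamond i))\,q({\uparrow}i).$$
2. *In the solution of $\boldsymbol E(X)=b$ with indeterminate $b$, the factor $f_{\mathcal K}$ divides the reduced denominator of a given entry of $X_{ij}$ if and only if $[j,i]$ meets $\mathcal K$.*
3. *The factor $f_{\mathcal K}$ divides a principal minor of $\boldsymbol E$ if and only if the index set of that minor contains all the entries described in 2.*

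Thus $\det\boldsymbol E$ is separable exactly for multitrees. Since products of pivots are principal minors, part 3 says that in every symmetric elimination order, $f_{\mathcal K}$ first appears when the last of these entries is eliminated.

**Example 1.** For the diamond with bottom $1$, top $4$ and scalar blocks,

$$\det\boldsymbol E=G_{44}\det G\cdot H_{11}\det H\cdot f,$$

where

$$f=\det G_{\{2,4\}}\det G_{\{3,4\}}\det H_{\{1,2\}}\det H_{\{1,3\}}-(G_{23}G_{44}-G_{24}G_{34})^2(H_{23}H_{11}-H_{12}H_{13})^2 .$$

More generally, in the lattice of subsets of a $k$-element set, $k\ge2$, all nodes except the top and bottom form one diamond class. With scalar blocks, removing four principal minors from $\det\boldsymbol E$ leaves an irreducible polynomial of degree $3^k-2^k-1$ in each of $G$ and $H$.

We now return to arbitrary graphs and patterns. For a connected column set $V$, define

$$F_V=\{r: V\subseteq T(r)\},\qquad N_V=\{r:T(r)\cap\partial V\ne\emptyset\},$$

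$$e(V)=|F_V|-\operatorname{rank}G[N_V,F_V],$$

where the rank is the generic one. For a connected row set $U$, define $e(U)$ by exchanging rows with columns and $G$ with $H$.

Choose any family $\mathcal F$ of maximal rectangles whose union is $T$. A *cluster* is a connected component, with at least two members, of the crossing graph on $\mathcal F$. The union of the members of a cluster $\alpha$ is denoted $T_\alpha$.

**Theorem 2.** *For any two finite graphs and any pattern $T$, there are distinct mixed irreducible polynomials $f_\alpha$, one for each cluster, such that*

$$D_T=\prod_{U}(\det G_U)^{e(U)}\prod_V(\det H_V)^{e(V)}\prod_\alpha f_\alpha , \tag{3}$$

*where $U$ and $V$ range over connected sets. Moreover:*

1. *For $a\in T$, some entry in row $a$ of $K_T^{-1}$ has $f_\alpha$ in its reduced denominator if and only if $a\in T_\alpha$.*
2. *For $S\subseteq T$, the factor $f_\alpha$ divides $D_S$ if and only if $T_\alpha\subseteq S$.*

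*Proof of Theorem 1 from Theorem 2:* The sets $R_i={\downarrow}i\times{\uparrow}i$ are maximal rectangles that cover $T$, and we take them as $\mathcal F$. The rectangles $R_i$ and $R_k$ are nested exactly when $i$ and $k$ are comparable. They are apart exactly when $i$ and $k$ lack a common descendant or a common ancestor. By Lemma 1, they cross exactly when $i$ and $k$ are opposite.

The clusters are therefore the diamond classes. The set $T_{\mathcal K}$ consists of the entries of those $X_{ij}$ for which $[j,i]$ meets $\mathcal K$. This gives parts 2 and 3.

By (F3), the only column sets that contribute to (3) are the sets $V={\uparrow}i$. Here $F_V={\downarrow}i$, while $N_V$ consists of the nodes outside ${\uparrow}i$ that share an ancestor with $i$. Put $\mathcal S={\downarrow}i\setminus i$. After zero rows are discarded, $G[N_V,F_V]$ becomes $G[\mathcal S\cup\Diamond i,\ \mathcal S\cup i]$.

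This matrix has full rank, as one sees by taking $G_{\mathcal S}=I$, $G[\Diamond i,i]$ generic, and its other blocks zero. Hence $e({\uparrow}i)=(p_i-p(\Diamond i))_+$. The same argument with rows and columns exchanged gives (2).

Since $D_T(I,H)=\prod_i(\det H_{\uparrow i})^{p_i}$, formula (2) yields

$$\prod_{\mathcal K}f_{\mathcal K}(I,H)=\prod_i(\det H_{\uparrow i})^{\min(p_i,\,p(\Diamond i))}.$$

Now $f_{\mathcal K}$ divides $D_{T_{\mathcal K}}$, and each $T_{\mathcal K}(r)$ is a union of connected sets ${\uparrow}k$ with $k\in\mathcal K$. A component of such a union can equal ${\uparrow}i$ only if $i\in\mathcal K$. By (F3), $f_{\mathcal K}(I,H)$ therefore consists of exactly the terms with $i\in\mathcal K$. Homogeneity gives the degree in $H$, and the degree in $G$ is obtained in the same way. $\square$

### B. One-Sided Factors

Call a path $r_0,\dots,r_s$ in the row graph a *$V$-path* if $r_0\in F_V\setminus N_V$, $r_s\in N_V\setminus F_V$, and all its other vertices lie in $F_V\cap N_V$. *Deleting* an edge means setting its variable to zero.

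**Lemma 2.** *For connected $V$, the exponent of $\det H_V$ in $D_T$ is $e(V)$. There is a family of vertex-disjoint $V$-paths such that this exponent is unchanged when all row edges outside the family are deleted.*

*Proof:* Suppose $\det H_V=0$, and extend a null vector $y$ of $H_V$ by zeros. Then $Hy$ is supported on $\partial V$. For every $x\in\ker G[N_V,F_V]$, extended by zeros, the vector $x\otimes y$ is supported on $T$ and $Gx\otimes Hy$ vanishes on $T$. So $K_T$ has nullity at least $e(V)$ on the whole hypersurface $\det H_V=0$. By (F2), the exponent is at least $e(V)$.

Next, take a nonzero term of a largest nonzero minor of $G[N_V,F_V]$. It gives an injection $\sigma$ into $N_V$, defined on all but $e(V)$ elements of $F_V$, with $\sigma(r)$ equal or adjacent to $r$. Iterating $\sigma$ from the rows of $F_V\setminus N_V$ produces disjoint paths. At most $e(V)$ of them end in $F_V$, and the others are $V$-paths.

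Keep only the edges of these $V$-paths, which cannot lower the exponent. Then $D_T$ splits as a product over the paths and the remaining rows. A remaining row $r$ contributes one factor $\det H_V$ if $V$ is a component of $T(r)$, that is, if $r\in F_V\setminus N_V$. Otherwise it contributes none. At most $e(V)$ rows contribute. It remains to show that $\det H_V\nmid D_T$ when the row graph is a single $V$-path $r_0,\dots,r_s$.

Fix $c\in V$ and write $V_k=T(r_k)$. We choose a value of $H$ at which $H_V$ has a null vector $y$ with $y_c=1$. Start with the Laplacian on $V$, the identity outside $V$, and a small nonzero entry on one edge from $V$ to $V_s\cap\partial V$. Since $V\not\subseteq V_s$, the matrix $H_{V_s}$ is positive definite. The restriction $\beta$ of $Hy$ to $V_s$ is nonzero, so

$$\beta^TH_{V_s}^{-1}\beta\ne0 .$$

None of the sets $V_0\setminus c,\ V_1,\dots,V_s$ has $V$ as a component. A small perturbation within the irreducible hypersurface $\det H_V=0$ therefore makes $H$ invertible on each of these sets, while preserving the displayed inequality.

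For generic tridiagonal $G$, let $x$ satisfy $x_{r_0}=1$, $x_{r_s}=0$, and $(Gx)_{r_k}=0$ for $0<k<s$. Then $\xi=(Gx)_{r_s}\neq0$, since otherwise the three-term recurrence forces $x=0$. The vector $z=x\otimes y$ satisfies

$$K_Tz=\xi u,\qquad z^TK_Tz=0,\qquad\text{where } u=\mathbf 1_{r_s}\otimes\beta .$$

Replacing the basis vector of the cell $(r_0,c)$ by $z$ gives

$$D_T=-\xi^2\,u^T\operatorname{adj}(K_{T\setminus(r_0,c)})\,u .$$

At $G=I$, the quadratic form on the right is a nonzero multiple of $\beta^TH_{V_s}^{-1}\beta$. It is therefore nonzero for generic $G$, and so $D_T\ne0$ at a point where $\det H_V=0$. $\square$

### C. Locating Mixed Factors

We shall contract connected sets by adding large Laplacians, as when part of an electrical network is shorted [13]. To follow an individual factor through this limit, we use complex values of $G$ and $H$.

Let $\Omega$ be the open set of values of $(G,H)$ whose real parts are positive definite. A complex symmetric matrix $Z$ with $\operatorname{Re}Z\succeq\delta I$, $\delta>0$, satisfies $\|Z^{-1}\|\le1/\delta$, because $\operatorname{Re}(z^*Zz)\ge\delta\|z\|^2$. Hence one-sided factors have no zeros in $\Omega$.

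**Definition 3.** A *contraction* $\mu$ consists of disjoint connected row sets $U_1,\dots,U_m$ and disjoint connected column sets $V_1,\dots,V_{m'}$. They need not cover the graphs. Put

$$\bar G_{kl}=\mathbf 1_{U_k}^TG\mathbf 1_{U_l},\qquad \bar H_{kl}=\mathbf 1_{V_k}^TH\mathbf 1_{V_l},\qquad \bar T=\{(k,l):U_k\times V_l\subseteq T\},$$

and $d_\mu=D_{\bar T}(\bar G,\bar H)$.

A *penalty of strength* $\gamma>0$ is a real positive semidefinite value $(L,M)$ of $(G,H)$ such that $\ker L$ is spanned by the $\mathbf 1_{U_k}$, $\ker M$ is spanned by the $\mathbf 1_{V_l}$, and all nonzero eigenvalues are at least $\gamma$.

Up to symmetry, the nonzero entries of $\bar G$ and $\bar H$ are linear forms in disjoint sets of variables. We may thus treat them as independent variables.

Penalties of a given strength form a convex set. This set is nonempty: take large multiples of the Laplacians of the chosen sets, with large diagonal entries at the unused vertices.

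**Lemma 3.** *There is a polynomial $\Delta$, depending on $T$ and $\mu$, with the following property. On each compact subset of $\Omega$, we have $\Delta(G+L,H+M)\ne0$ for all sufficiently strong penalties, and*

$$\frac{D_T(G+L,H+M)}{\Delta(G+L,H+M)}\longrightarrow d_\mu(G,H)\qquad(\gamma\to\infty),$$

*uniformly in $(G,H)$ and in the penalty.*

*Proof:* The vectors $\mathbf 1_{U_k\times V_l}$ with $(k,l)\in\bar T$ form a basis of $\mathcal Z=\mathbb R^T\cap(\ker L\otimes\ker M)$. Complete it by a basis of $\mathcal Z^\perp\subseteq\mathbb R^T$. Write the bilinear form $K_T$ in the corresponding blocks $K_{00},K_{01},K_{10},K_{11}$.

The penalty adds to this form the term

$$W=L\otimes M+L\otimes H+G\otimes M,$$

which annihilates $\mathcal Z$. So $K_{00}$ and $K_{01}=K_{10}^T$ do not depend on the penalty, and $\det K_{00}=d_\mu$.

Let $P$ and $Q$ be the orthogonal projectors onto the ranges of $L$ and $M$. On the compact set, there is $\delta>0$ with

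$$\operatorname{Re}W\succeq\delta\gamma\,(P\otimes I+I\otimes Q).$$

The matrix in parentheses has kernel $\ker L\otimes\ker M$, so it is positive definite on $\mathcal Z^\perp$. Since $G\otimes H$ is bounded, $K_{11}^{-1}\to0$ uniformly. The Schur complement formula now gives the claim, with $\Delta$ a constant multiple of $\det K_{11}$. $\square$

**Definition 4.** A *checkerboard* $(U,U';V,V')$ is a contraction with two adjacent row sets, two adjacent column sets, and $\bar T=\{(1,1),(2,2)\}$. That is, $U\times V$ and $U'\times V'$ are contained in $T$, while $U\times V'$ and $U'\times V$ are not.

For a checkerboard $\kappa$,

$$d_\kappa=\bar G_{11}\bar G_{22}\bar H_{11}\bar H_{22}-\bar G_{12}^2\bar H_{12}^2 .$$

Take positive diagonal matrices for which $\bar G=\bar H=I$. Add the entry $\zeta\sqrt{-1}$ on one edge between $U$ and $U'$, and the entry $\sqrt{-1}$ on one edge between $V$ and $V'$. At the resulting point $(G_\zeta,H_0)$ we have $d_\kappa=1-\zeta^2$. Fix a small closed disc about $\zeta=1$ on which $(G_\zeta,H_0)\in\Omega$.

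By Lemma 3 and Rouché's theorem, for all sufficiently strong penalties the function

$$\zeta\mapsto D_T(G_\zeta+L,H_0+M)$$

has exactly one zero in the disc, and this zero is simple and interior. So exactly one irreducible factor of $D_T$ has a zero there. By the argument principle, this factor is locally constant in the penalty. By convexity, it is the same for all sufficiently strong penalties. We call it the *label* of $\kappa$.

**Lemma 4.** *The label of $(U,U';V,V')$ is mixed and occurs in $D_T$ to the first power. If it divides $D_S$ for some $S\subseteq T$, then $S$ contains $U\times V$ and $U'\times V'$.*

*Proof:* The zero above lies in $\Omega$ and is simple, which gives the first statement. If $S$ does not contain both rectangles, then $\bar S$ has at most one cell, and $D_{\bar S}=1$ on the disc. By Lemma 3 applied to $S$, the polynomial $D_S$ has no zero on the disc for strong penalties. So it is not a multiple of the label. $\square$

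We say that $\kappa$ is *assembled from* $\mu$ if each of its four sets is a union of sets of $\mu$.

**Lemma 5.** *All checkerboards assembled from $\mu$ have the same label, whatever edges and discs are used to define it, in each of the following cases:*

- *(a) $\mu$ is a checkerboard;*
- *(b) $\mu$ has size $3\times2$ or $2\times3$;*
- *(c) $\mu$ has size $3\times3$, $\bar T$ is the diagonal, $U_1$ is adjacent to $U_2$ and $U_3$, and $V_1$ is adjacent to $V_2$ and $V_3$.*

*Proof:* Assume some checkerboard is assembled from $\mu$. We first show that $d_\mu$ has at most one mixed factor, counted with multiplicity. This holds for any polynomial $u\bar H_{22}+v$ in which $u,v$ are free of $\bar H_{22}$ and $u\ne0$ is separable, because every factor free of $\bar H_{22}$ divides $u$. Case (a) has this form.

In case (b), assume the size is $3\times2$. After renumbering, the first two rows of $\bar T$ contain exactly the cells $(1,1)$ and $(2,2)$. If the third row is empty or contains only $(3,1)$, then $d_\mu$ again has this form. The case of $(3,2)$ alone is symmetric. If the third row is full, eliminating it gives

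$$d_\mu=\det\bar H\,\Big(\det\bar G_{\{1,3\}}\det\bar G_{\{2,3\}}\bar H_{11}\bar H_{22}-(\bar G_{12}\bar G_{33}-\bar G_{13}\bar G_{23})^2\bar H_{12}^2\Big),$$

and the same observation applies to the second factor.

In case (c), put $Z_{kl}=\bar G_{kl}\bar H_{kl}$. Then $d_\mu=u\bar H_{11}+v$, with

$$u=\bar G_{11}(Z_{22}Z_{33}-Z_{23}^2),\qquad v=2Z_{12}Z_{13}Z_{23}-Z_{12}^2Z_{33}-Z_{13}^2Z_{22}.$$

A common factor of $u$ and $v$ is free of $\bar G_{12}$ and $\bar G_{13}$. It therefore divides the coprime monomials $\bar H_{12}^2Z_{33}$ and $\bar H_{13}^2Z_{22}$. Hence $d_\mu$ is irreducible.

Now fix a penalty $(L_0,M_0)$ for $\mu$. For a nonzero polynomial $f$, let $f^*(G,H)$ be the leading coefficient in $t$ of $f(G+tL_0,H+tM_0)$. This operation is multiplicative, and Lemma 3 gives $D_T^*=\Delta^*d_\mu$.

The nonzero polynomial $\Delta^*$ is a locally uniform limit of zero-free functions on $\Omega$. By Hurwitz's theorem, it has no zeros in $\Omega$. Neither do the one-sided factors of $d_\mu$, which are principal minors of $\bar G$ or $\bar H$. Consequently there is at most one irreducible factor $f$ of $D_T$ for which $f^*$ has a zero in $\Omega$.

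Let $f$ be the label of a checkerboard $\kappa$ assembled from $\mu$, and let $(L,M)$ be a sufficiently strong penalty for $\kappa$. For $t\ge0$, the pair $(L+tL_0,M+tM_0)$ is a penalty for $\kappa$ of at least the same strength. So the disc contains a point $\zeta_t$ with

$$f(G_{\zeta_t}+L+tL_0,\ H_0+M+tM_0)=0 .$$

Divide by the leading power of $t$, and let $t\to\infty$ along a sequence on which $\zeta_t\to\zeta$. Then $f^*$ vanishes at $(G_\zeta+L,H_0+M)\in\Omega$. This determines $f$ from $\mu$ alone. $\square$

### D. Crossing Rectangles Share a Factor

**Lemma 6.** *Let $(U,U';V,V')$ be a checkerboard, and let $\hat U$ be the component of $F_V$ containing $U$. Its label depends only on $\hat U$, $V$ and $V'$, and is the label of a checkerboard of the form $(\hat U,r;V,V')$. The same holds with rows and columns exchanged.*

*Proof:* Every comparison below is an instance of Lemma 5(b). First, if one checkerboard is obtained from another by enlarging a row set, their labels agree. To see this, add the rows one at a time, keeping the set connected.

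Since $U'\not\subseteq F_V$, there is a path $r_1,\dots,r_s$ in $U'$ that starts next to $U$ and whose only vertex outside $F_V$ is $r_s$. Shrink $U'$ to this path. Next, if $s>1$, transfer the set $\{r_1,\dots,r_{s-1}\}$ to $U$. Finally, enlarge the first row set to $\hat U$. Each stage is a checkerboard, and the last is $(\hat U,r_s;V,V')$.

Any two checkerboards of this final form are assembled from $V$, $V'$, $\hat U$ and two single rows, so they have the same label. $\square$

If $(r,c)$ is a corner of a maximal rectangle $R=U\times V$, then $(U,r;V,c)$ is a checkerboard, by maximality.

**Lemma 7.** *The label of this checkerboard does not depend on the corner. Denote it by $f_R$. If $R$ and $R'$ cross, then $f_R=f_{R'}$. Every label is of the form $f_R$.*

*Proof:* Two corners in the same row or column give the same label by Lemma 5(b). Let $(r,c)$ and $(r',c')$ be corners that share neither. If $(r,c')$ or $(r',c)$ lies in $T$, it is a third corner sharing a row with one and a column with the other. Otherwise Lemma 5(c) applies to the sets $U,r,r'$ and $V,c,c'$.

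Now let $R'=U'\times V'$ contain the corner $(r',c')$ of $R$. By maximality, some row of $U$ has no cell in column $c'$, and this row lies outside $U'$. Let $U_0$ be the component of $U\setminus U'$ containing it. Since $U\cup U'$ is connected, we can choose $r\in U_0\cap\partial U'$. Since crossing is symmetric, we can choose $c\in V\cap\partial V'$. Consider

$$(U,r';V,c'),\qquad(U_0,U';V,c'),\qquad(U_0,U';c,V'),\qquad(r,U';c,V').$$

The first and last are checkerboards with labels $f_R$ and $f_{R'}$. The middle two are checkerboards because none of $U_0\times c'$, $r'\times V$ and $U'\times c$ is contained in $T$. Consecutive members of the list have equal labels by Lemma 6, applied to rows, then to columns, then to rows.

Finally, apply Lemma 6 to an arbitrary checkerboard, first to rows and then to columns. The result is $(\hat U,r;\hat V,c)$, where $\hat U\times\hat V$ is a maximal rectangle with corner $(r,c)$. $\square$

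### E. There Are No Other Mixed Factors

**Lemma 8.** *Every mixed irreducible factor $f$ of $D_T$ is the label of a checkerboard.*

*Proof:* We use induction on the total number of edges. Suppose $f$ retains a mixed factor after some nonempty set of edges is deleted. By induction, that factor is the label of a checkerboard of the smaller graphs. This checkerboard, its points $(G_\zeta,H_0)$ and its penalties are also valid for the original graphs. Thus $f$ has the defining zero, and is a label.

We may therefore assume that *every deletion of edges makes $f$ separable*. In particular, $f$ involves every edge. By (F4), all row edges lie in one component $U_*$ and all column edges lie in one component $V_*$. Both components have an edge, and $f$ divides $D_*=D_{T\cap(U_*\times V_*)}$. The quotient $D_T/D_*$ is separable.

By (F1) and (F3), $f(I,H)$ is a nonempty product of minors $\det H_V$ with $V\subseteq V_*$ connected. Consider any such $V$.

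No deletion can preserve both $H_V$ and the exponent of $\det H_V$ in $D_T$. After such a deletion, $\det H_V$ would divide $f(I,H)$ but not $f(G,H)$, which is impossible for a separable polynomial. This has two consequences.

- By the second statement of Lemma 2, $U_*$ is a single $V$-path. In particular $\partial V\ne\emptyset$.
- Every column edge has an endpoint in $V$, since deleting any other edge changes neither $H_V$ nor $e(V)$.

By symmetry, $V_*$ is also a path. Let $c$ and $c'$ be its ends. Since $f$ involves column $c$, so does $f(I,H)$, by (F1). Hence one of the sets $V$ above contains $c$. This set is a proper subpath that meets every edge, so it equals $V_*\setminus c'$. In the same way, $V_*\setminus c$ occurs.

Thus $U_*$ is a $V$-path for both of these sets. It follows that its interior rows contain all of $V_*$, that one end row $r$ lacks only $c'$, and that the other end row $r'$ lacks only $c$. If there are $k$ interior rows, then

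$$D_*(I,H)=\det H_{V_*\setminus c'}\,\det H_{V_*\setminus c}\,(\det H_{V_*})^k .$$

The first two factors divide $f(I,H)$, and $(\det H_{V_*})^k$ divides $D_*$ by Lemma 2. These account for the whole degree of $D_*$ in $H$. So $f$ is the only mixed factor of $D_T$. It must then be the label of the checkerboard $(U_*\setminus r',\,r';\,V_*\setminus c',\,c')$. $\square$

### F. Separating the Clusters

The last step uses the fact that the projectors of nested rectangles commute. This is a block form of the cancellation in [3, Theorem 2] and [9].

*Proof of Theorem 2:* The one-sided factors are given by (F3) and Lemma 2. By Lemma 7, the members of a cluster $\alpha$ share a label $f_\alpha$. By Lemma 4, it is mixed and occurs to the first power.

By Lemmas 7 and 8, any mixed factor equals $f_R$ for some maximal rectangle $R$ with a corner. A member $R'$ of $\mathcal F$ containing that corner crosses $R$. Then $R'$ has a corner too, and so it crosses another member of $\mathcal F$. Thus $R'$ lies in a cluster $\alpha$, and $f_R=f_\alpha$.

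It remains to prove parts 1 and 2, and that the $f_\alpha$ are distinct. Lemma 4 gives, for $S\subseteq T$,

$$f_\alpha\mid D_S\ \Longrightarrow\ T_\alpha\subseteq S. \tag{4}$$

Let $T'$ be the union of the members of $\mathcal F$ outside $\alpha$. Take a corner of a member of $\alpha$. Every member of $\mathcal F$ containing it belongs to $\alpha$, so this corner lies in $T_\alpha\setminus T'$. By (4), $f_\alpha\nmid D_{T'}$.

Let $G$ and $H$ be real and positive definite, and use the inner product defined by $G\otimes H$. With inverses padded by zeros, the orthogonal projector onto $\mathbb R^S$ is $\Pi_S=K_S^{-1}(G\otimes H)$. For a rectangle,

$$\Pi_{U\times V}=G_U^{-1}G\otimes H_V^{-1}H .$$

For nested rectangles, these projectors commute factor by factor. For rectangles that are apart, their product is zero. By Lemma 1, the projectors of members of $\alpha$ therefore commute with those of the other members of $\mathcal F$.

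An orthogonal projector that commutes with several others preserves the sum of their ranges. It therefore commutes with the projector onto that sum. Using this twice, $\Pi_{T_\alpha}$ and $\Pi_{T'}$ commute. Hence $\Pi_T=\Pi_{T_\alpha}+\Pi_{T'}-\Pi_{T_\alpha\cap T'}$, that is,

$$K_T^{-1}=K_{T_\alpha}^{-1}+K_{T'}^{-1}-K_{T_\alpha\cap T'}^{-1}.$$

This holds on an open set of real values, and so holds identically.

If $a\notin T_\alpha$, then row $a$ of $K_T^{-1}$ equals row $a$ of $K_{T'}^{-1}$, whose denominators are not divisible by $f_\alpha$. If $a\in T_\alpha$, then the diagonal entry $D_{T\setminus a}/D_T$ has $f_\alpha$ in its reduced denominator, by (4). This proves part 1.

Fix $a\in T_\alpha$, and let $z$ be column $a$ of $\operatorname{adj}K_T$. Modulo $f_\alpha$, we have $K_Tz=0$ and $z_a=D_{T\setminus a}\ne0$, and $z$ is supported on $T_\alpha$ by part 1. So $K_S$ is singular modulo $f_\alpha$ whenever $T_\alpha\subseteq S\subseteq T$. Together with (4), this proves part 2.

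Finally, if $\alpha'$ is another cluster, then $T_{\alpha'}\subseteq T'$. Thus $f_{\alpha'}$ divides $D_{T'}$ while $f_\alpha$ does not, and the two are distinct. $\square$

## V. Conclusion

We determined the irreducible factors of the determinant of the poset-structured least squares problem with generic Gram matrices. Apart from principal minors of the cost and measurement matrices, there is exactly one factor for each diamond class. It enters the denominator of precisely those unknowns whose interval meets that class. For a general principal minor of a Kronecker product of two generic sparse symmetric matrices, clusters of crossing rectangles take the place of diamond classes.

Our results concern the finite-dimensional problem. Two questions remain open here. The first is whether a similar description holds for three or more Kronecker factors. The second is what the factorization implies for the poles of $\mathcal H_2$-optimal controllers, where $G$ and $H$ are replaced by spectral densities.
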